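\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\hl}{\hat{\ell}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Best-of-three-worlds Analysis for Linear Bandits\\ via Gibbs' Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{KZL23} showed that follow-the-regularized-leader (FTRL) with the Shannon entropy adapts to adversarial, stochastic and corrupted linear bandits at once. We prove their theorem in about a page, for the same algorithm and parameters, with explicit constants. The main tool is Gibbs' inequality for unnormalized weights, which is $\ln u\le u-1$ summed over the arms. One choice of weights replaces the general FTRL decomposition and its stability lemma. Another bounds the entropy directly by the instantaneous regret. The only result we quote is the Kiefer--Wolfowitz theorem. Like the original proof, ours needs the corrupted losses to have linear means, and we show by example that the bound is false without this condition.
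\end{abstract}

\section{Introduction}

In a linear bandit problem, a learner repeatedly picks an arm from a set $D\subset\R^d$ and sees only the loss of that arm. The mean loss is an unknown linear function of the arm. The regret attainable over $T$ rounds depends on how this function is generated. It is of order $\log T$ if the function never changes \citep{LS17}, and of order $\sqrt T$ if an adversary chooses it \citep{BCK12}.

A best-of-three-worlds (BoTW) algorithm comes close to both rates without being told the environment, and degrades gradually when stochastic losses are corrupted. \citet{Lee21} built one for linear bandits by testing the environment and switching between subroutines. \citet{KZL23} then showed that FTRL with the Shannon entropy suffices, using the learning rate of \citet{ITH22}. Their algorithm takes four lines. Its analysis takes seven lemmas, relies on two quoted results about FTRL, and reaches the regret through a nonlinear bound involving the total probability of suboptimal arms. This suggests a question.

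\medskip
\emph{Does this simple algorithm have a correspondingly short and elementary analysis?}
\medskip

We show that it does. The two main steps of the analysis are both upper bounds on an entropy, and each follows from Gibbs' inequality by a substitution. Table~\ref{tab} lists what the substitutions replace. We recover both bounds of \citet{KZL23}, with $\ln|D|$ in place of $\ln(|D|T)$ in the adversarial one.

One point about the statement needs care. The model of \citet{KZL23} admits corruptions that are not linear in the arm, but their proof uses unbiased loss estimates and hence linearity. We assume linearity explicitly. Appendix~\ref{app} shows that no proof can drop this assumption.

\section{Related Works}

\begin{table}[htb]
\centering\small
\caption{The two analyses. Here $K=|D|$, $q_t$ is the FTRL distribution, and $Q=\sum_t(1-q_t(x^*))$. Both analyses use the same standard estimates for the loss estimator and the learning rate.}\label{tab}
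\medskip
\begin{tabular}{p{0.18\textwidth}p{0.43\textwidth}p{0.29\textwidth}}
\toprule
Step & \citet{KZL23}, after \citet{ITH22} & This paper\\
\midrule
Regret of FTRL & Bregman decomposition \citep[Exercise 28.12]{LS20} and a stability bound \citep[Lemma 8]{ITH22}, both quoted & Lemma~\ref{lem:gibbs} with $w=q_te^{-\hl_t/\beta_t}$\\
\addlinespace
Entropy to regret & The bound $Q\ln(eKT/Q)$ by two uses of Jensen's inequality, a case split on $Q$, and a lemma comparing $Q$ with the regret & Lemma~\ref{lem:gibbs} with $w=e^{-\lambda\Delta}$\\
\addlinespace
Corruption term & Optimization over a free multiplier & One quadratic inequality\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Linear bandits.}
Exponential weights with least-squares loss estimates and forced exploration were analyzed by \citet{DHK07} and \citet{BCK12}. Our Lemma~\ref{lem:est} is their standard calculation. \citet{Liu24} study nonlinear corruptions, including the bias that these cause in the estimates.

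\paragraph{Best-of-both-worlds algorithms.}
The closest works are \citet{KZL23} and \citet{ITH22}. The latter introduced the entropy-dependent learning rate, and the two elementary estimates that we use for it are theirs. They also introduced the route through $Q$, which later work reuses \citep{KI23}. Bounding the regret in terms of itself goes back to \citet{GSE14} and \citet{WL18}, and the constraint we use is due to \citet{ZS21}. For corrupted expert advice, \citet{Amir20} bound the entropy by a multiple of the instantaneous regret plus a small remainder. They treat the best arm, the likely arms and the unlikely arms separately. Our Eq.~\eqref{eq:gap} is a bound of this kind, obtained without cases.

\paragraph{Exponential weights.}
Gibbs' inequality is classical, as is the use of the log-normalizer as a potential under a changing learning rate \citep{CL06,RVGK14}. Recent treatments include \citet{Bal26} and \citet{SI26}. We claim none of these tools as new. Our contribution is the reduction of the whole BoTW argument to one inequality and one potential.

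\section{Preliminaries}\label{sec:prelim}

The arm set $D$ spans $\R^d$ and has $K\ge2$ elements. The horizon is $T\ge3$. Operations on vectors indexed by $D$ are coordinatewise. We write $\mathcal P(D)$ for the set of distributions on $D$, and $H(q)=-\sum_xq(x)\ln q(x)$ for the entropy.

In round $t$ the environment picks $\theta_t\in\R^d$, possibly at random and depending on the past. The learner then draws an arm $x_t$ without seeing $\theta_t$, and observes $\ell_t(x_t)$. Let $\E_t$ denote expectation given the past and $\theta_t$, and put $m_t(x)=\ip{x,\theta_t}$. We assume
\begin{equation}\label{eq:model}
\E_t[\ell_t(x_t)\mid x_t]=m_t(x_t),\qquad \max_{x\in D}|m_t(x)|\le1,\qquad |\ell_t(x_t)|\le1 .
\end{equation}
The proof of \citet{KZL23} uses all three conditions. Appendix~\ref{app} relaxes the last one to allow unbounded noise. The regret is
\[
R(T)=\E\sum_{t=1}^T\bigl(m_t(x_t)-m_t(x^*)\bigr),
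\]
where $x^*$ is a fixed arm that maximizes the right-hand side. The \emph{adversarial} environment is subject to no further condition. The other two environments are covered by the following definition.

\begin{definition}[Self-bounding constraint; \citealp{ZS21}]\label{def:sb}
Let $C\ge0$. Let $\Delta\in[0,2]^D$ vanish at exactly one arm $x^\circ$, and put $\Delta_{\min}=\min_{x\ne x^\circ}\Delta(x)$. The environment satisfies the $(\Delta,C,T)$ self-bounding constraint if
\[
\E\sum_{t=1}^T\Delta(x_t)\le R(T)+C .
\]
\end{definition}

A \emph{stochastic} environment has $\theta_t=\theta$ and a unique best arm $x^\circ$. It satisfies the constraint with $\Delta(x)=\ip{x-x^\circ,\theta}$ and $C=0$. A \emph{corrupted} version of it has $\E\sum_t\max_x|\ip{x,\theta_t-\theta}|\le C$. Comparing the learner with $x^\circ$ shows that it satisfies the constraint with the same $\Delta$ and with $2C$ in place of $C$.

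\section{Algorithm}

For $\rho\in\mathcal P(D)$, let $V(\rho)=\sum_x\rho(x)xx^\top$ and $g(\rho)=\max_{x\in D}x^\top V(\rho)^{-1}x$, with $g(\rho)=\infty$ if $V(\rho)$ is singular. A G-optimal design $\pi$ is a minimizer of $g$. The theorem of \citet{KW60} states that $g(\pi)=d$ for every finite $D$ spanning $\R^d$.

\begin{algorithm}[htb]
\caption{FTRL for linear bandits \citep{KZL23}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE $q_t=\argmin_{p\in\mathcal P(D)}\{\ip{L_t,p}-\beta_tH(p)\}$, where $L_t=\sum_{s<t}\hl_s$
\STATE $p_t=(1-\gamma_t)q_t+\gamma_t\pi$
\STATE Draw $x_t\sim p_t$ and receive $\ell_t(x_t)$
\STATE $\hl_t(x)=x^\top\Sigma_t^{-1}x_t\,\ell_t(x_t)$ for $x\in D$, where $\Sigma_t=V(p_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $a=\sqrt{d\ln T}$ and $A_t=\sum_{s=1}^tH(q_s)$, with $A_0=0$. The parameters of Algorithm~\ref{alg} are
\begin{equation}\label{eq:rate}
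\beta_t=2d+\sum_{s=0}^{t-1}\frac{a}{\sqrt{\ln K+A_s}},\qquad \gamma_t=\frac d{\beta_t}\le\frac12 .
\end{equation}
These are exactly the parameters of \citet{KZL23}. We have substituted $g(\pi)=d$ and written their term $\sqrt{d\ln T/\ln K}$ as the summand $s=0$. Their truncation of $\gamma_t$ at $1/2$ is never active. Note that $q_t\le2p_t$. For the analysis, we define $\beta_{T+1}$ and $q_{T+1}$ by the same formulas.

\subsection{Theoretical Results}

\begin{theorem}[\citealp{KZL23}, with explicit constants]\label{thm}
Under \eqref{eq:model}, Algorithm~\ref{alg} with the parameters \eqref{eq:rate} has the following guarantees.
\begin{itemize}
\item In the adversarial environment,
\[
R(T)\le14\sqrt{dT\ln T\ln K}.
\]
\item Under the $(\Delta,C,T)$ self-bounding constraint,
\[
R(T)\le208M+29\sqrt{CM},\qquad\text{where }M=\frac{d\ln T\ln(KT)}{\Delta_{\min}} .
\]
\end{itemize}
\end{theorem}

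\paragraph{Technical challenge.}
The entropy must be controlled twice: to account for the growth of $\beta_t$, and to tie that growth to the regret. Gibbs' inequality bounds an entropy by the average of $\ln(1/w)$, for any weights $w$ of total mass about one. For the first task we take the weights that the next update would produce if $\beta_t$ stayed fixed. For the second we take weights that decay exponentially in the gap. The resulting bound is linear in $q_t$, so it can be summed and averaged as it stands.

\paragraph{Comparisons with later works.}
Sharper bounds are now known for other algorithms. \citet{DWZ23} use a black-box reduction, \citet{ITH24} use a hybrid Tsallis regularizer, and \citet{ZT26} choose the exploration by constrained optimization. These algorithms are more elaborate, and their guarantees do not apply to Algorithm~\ref{alg}.

\section{Theoretical Analysis}

We state two lemmas, derive Theorem~\ref{thm} from them, and prove them in Section~\ref{sec:lemmas}.

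\begin{lemma}[Gibbs' inequality]\label{lem:gibbs}
For $q\in\mathcal P(D)$ and $w\in(0,\infty)^D$,
\[
H(q)\le\ip{q,\ln(1/w)}+\sum_xw(x)-1,
\]
with equality if and only if $q=w$. In particular, $w\equiv1/K$ gives $H(q)\le\ln K$.
\end{lemma}

\begin{lemma}[Loss estimates]\label{lem:est}
Let $W_t=\sum_xq_t(x)e^{-\hl_t(x)/\beta_t}$. Then $\E_t\hl_t=m_t$ and
\[
\E_t[m_t(x_t)]\le\E_t[\beta_t(1-W_t)]+\frac{4d}{\beta_t}.
\]
\end{lemma}

Choose the number $F_t$ so that the weights $w=e^{(F_t-L_t)/\beta_t}$ sum to one. For these weights, Lemma~\ref{lem:gibbs} says that $\ip{L_t,p}-\beta_tH(p)\ge F_t$, with equality exactly when $p=w$. Hence $q_t=w$, that is,
\begin{equation}\label{eq:form}
\beta_t\ln q_t=F_t-L_t .
\end{equation}
Our potential is $\Phi_t=F_t+2a\sqrt{A_t}$.

Apply Lemma~\ref{lem:gibbs} to $q_{t+1}$ with $w=q_te^{-\hl_t/\beta_t}$. These weights sum to $W_t$, and by \eqref{eq:form} they satisfy $\beta_t\ln(1/w)=L_{t+1}-F_t=F_{t+1}-F_t-\beta_{t+1}\ln q_{t+1}$. Multiplying the lemma by $\beta_t$ gives the first inequality in
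\begin{equation}\label{eq:step}
\beta_t(1-W_t)\le F_{t+1}-F_t+(\beta_{t+1}-\beta_t)H(q_{t+1})\le\Phi_{t+1}-\Phi_t .
\end{equation}
The second holds because $\ln K+A_t\ge A_{t+1}$, so that
\[
(\beta_{t+1}-\beta_t)H(q_{t+1})\le a\,\frac{A_{t+1}-A_t}{\sqrt{A_{t+1}}}\le2a\bigl(\sqrt{A_{t+1}}-\sqrt{A_t}\bigr).
\]

Put $S=\ln K+A_T$. Since $q_1$ is uniform and $q_{T+1}(x^*)\le1$, Eq.~\eqref{eq:form} gives
\[
\Phi_1=-\beta_1\ln K+2a\sqrt{\ln K}\ge-2d\ln K,\qquad \Phi_{T+1}\le L_{T+1}(x^*)+2a\sqrt S .
\]
By \eqref{eq:rate}, $\beta_t\ge at/\sqrt S$ for $t\le T$. As $\sum_{t\le T}1/t\le2\ln T$, this yields $\sum_{t\le T}4d/\beta_t\le8a\sqrt S$. Now insert \eqref{eq:step} into Lemma~\ref{lem:est}, take expectations and sum over $t$. Using $\E L_{T+1}(x^*)=\E\sum_tm_t(x^*)$ and $\E\sqrt S\le\sqrt{\E S}$, we obtain
\begin{equation}\label{eq:main}
R(T)\le2d\ln K+10\sqrt{d\ln T\cdot\E S}.
\end{equation}

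\paragraph{Regret analysis in the adversarial setting.}
We have $S\le(T+1)\ln K\le\frac43T\ln K$, so the second term of \eqref{eq:main} is at most $12\sqrt{dT\ln T\ln K}$. Since $R(T)\le2T$, the first term can be replaced by $\min\{2T,2d\ln K\}\le2\sqrt{dT\ln K}$. This proves the first bound.

\paragraph{Regret analysis in the stochastic setting with corruptions.}
Let $\lambda=\ln(KT)/\Delta_{\min}$, so that $M=d\lambda\ln T$ and $\ln K+1\le2\lambda$. The weights $w=e^{-\lambda\Delta}$ sum to at most $1+1/T$. Lemma~\ref{lem:gibbs} and $q_t\le2p_t$ therefore give
\begin{equation}\label{eq:gap}
H(q_t)\le\lambda\ip{q_t,\Delta}+\frac1T\le2\lambda\,\E_t[\Delta(x_t)]+\frac1T .
\end{equation}
Write $X=R(T)+1$. We may assume $X\ge0$, since otherwise there is nothing to prove. Summing \eqref{eq:gap} and using Definition~\ref{def:sb},
\[
\E S\le\ln K+1+2\lambda(R(T)+C)\le2\lambda(X+C).
\]
Substitute this into \eqref{eq:main}, and use $2d\ln K+1\le4M$ and $\sqrt{200MX}\le X/2+100M$:
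\[
X\le4M+\sqrt{200M(X+C)}\le\frac X2+104M+\sqrt{200CM}.
\]
Thus $X\le208M+29\sqrt{CM}$, which completes the proof of Theorem~\ref{thm}.\qed

\subsection{Proof of Useful Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
By $\ln u\le u-1$, we have $q(x)\ln\frac{w(x)}{q(x)}\le w(x)-q(x)$, where the left side is $0$ if $q(x)=0$. Equality holds exactly when $q(x)=w(x)$. Sum over $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
By \eqref{eq:model}, $\E_t\hl_t(x)=x^\top\Sigma_t^{-1}\E_t[x_tx_t^\top]\theta_t=m_t(x)$. Since $\Sigma_t\succeq\gamma_tV(\pi)$, every arm satisfies $x^\top\Sigma_t^{-1}x\le d/\gamma_t=\beta_t$. Hence $|\hl_t(x)|\le\beta_t$ by Cauchy--Schwarz. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, and then $q_t\le2p_t$, we get
\[
\ip{q_t,\hl_t}-\beta_t(1-W_t)\le\frac2{\beta_t}\ip{p_t,\hl_t^{\,2}}=\frac2{\beta_t}\,\ell_t(x_t)^2\,x_t^\top\Sigma_t^{-1}x_t .
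\]
Since $\ell_t(x_t)^2\le1$ and $\E_t[x_t^\top\Sigma_t^{-1}x_t]=\operatorname{tr}(\Sigma_t^{-1}\Sigma_t)=d$, it follows that $\ip{q_t,m_t}\le\E_t[\beta_t(1-W_t)]+2d/\beta_t$. Finally, $\E_t[m_t(x_t)]-\ip{q_t,m_t}=\gamma_t\ip{\pi-q_t,m_t}\le2d/\beta_t$.
\end{proof}

\section{Conclusion}

The BoTW guarantee of \citet{KZL23} follows from Gibbs' inequality, one second-moment calculation and one telescoping sum. The linear structure enters only through Lemma~\ref{lem:est}, so the argument applies to any feedback model in which that lemma holds. It would be interesting to know whether the sharper bounds available for Tsallis regularizers have a similarly direct proof.

\appendix

\section{On the Assumptions}\label{app}

This appendix is not needed for the proof of Theorem~\ref{thm}.

\paragraph{Linearity cannot be dropped.}
\citet{KZL23} describe corrupted losses as $\ip{x_t,\theta}+\epsilon_t(x_t)+c_t$, where $\epsilon_t$ is noise, $c_t$ is unrestricted and $C=\sum_t|c_t|$. In that generality their corruption bound fails for Algorithm~\ref{alg}.

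Take $d=1$, $D=\{1/2,1\}$, $\theta=1/2$, no noise, and $c_t=-1$ in every round. Arm $1/2$ has loss $-3/4$ and arm $1$ has loss $-1/2$. So arm $1$ is worse by $\Delta_{\min}=1/4$, both before and after corruption, and $C=T$. Every observed loss is negative, so $\hl_t(x)=x\,x_t\ell_t(x_t)/\Sigma_t$ is always a negative multiple of $x$. Hence $L_t(1)\le L_t(1/2)$, and \eqref{eq:form} gives $q_t(1)\ge1/2$. The G-optimal design is the point mass at $1$, so $p_t(1)\ge1/2$ as well. Therefore $R(T)\ge T/8$, whereas the claimed bound is $O(\sqrt T\ln T)$.

A shift $c_t$ that is common to all arms can be handled by a change of features. Run the algorithm on the arms $(x,1)$, inside their span, which has dimension at most $d+1$. The mean loss is then linear with parameter $(\theta,c_t)$, and $c_t$ cancels from the regret. If the shifted losses obey the bounds in \eqref{eq:model}, Theorem~\ref{thm} applies with $C=0$.

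\paragraph{Bounded observations are not essential.}
Replace the last condition of \eqref{eq:model} by $\E_t[e^{|\ell_t(x_t)|}\mid x_t]\le B$ for a constant $B$. This covers bounded and sub-Gaussian noise. For $|u|\le1$ and $y\in\R$, the exponential series gives $e^{-uy}\le1-uy+u^2e^{|y|}$. Use this in the proof of Lemma~\ref{lem:est}, with $u=x^\top\Sigma_t^{-1}x_t/\beta_t$ and $y=\ell_t(x_t)$. The factor $\ell_t(x_t)^2$ there becomes $e^{|\ell_t(x_t)|}$, so the lemma holds with $2(B+1)d$ in place of $4d$. Both bounds of Theorem~\ref{thm} follow as before, with constants that depend only on $B$.

\end{document}
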